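# A SHARP CEILING ON THE SPHERICAL SECTION CONSTANT OF COMPLEX NULLSPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dvijotham and Fazel showed that nuclear norm minimization recovers low-rank matrices when the nullspace of the measurement operator has a large spherical section constant Δ. We ask how large Δ can be for an arbitrary complex-linear operator on $m\times n$ matrices, $m\le n$. We prove that a $d$-dimensional nullspace has $\Delta\le(1+O(1/d))\,\Theta(m/n)\,m$, where Θ is an explicit function with $\Theta(1)=\pi/4$. This is asymptotically sharp when $m/n$ has a positive limit, $d\to\infty$ and $d=o(n)$, and Gaussian operators fall strictly short of it. For square matrices we also find the optimum for each fixed $d$ as $n\to\infty$. The bound follows from a sharp inequality for the expected nuclear norm of a centered, circularly symmetric Gaussian matrix with arbitrary covariance. The rectangular examples come from multiplication of polynomials.

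***Index Terms*—** Matrix rank minimization, spherical section property, Gaussian matrices, entangled subspaces

## 1. INTRODUCTION

Suppose that a low-rank matrix $X_0$ of size $m\times n$, $m\le n$, is observed through $p$ linear measurements $\mathcal A(X_0)$. The nuclear norm heuristic [1] estimates it by solving

$$\begin{array}{ll}\text{minimize}&\|X\|_*\\ \text{subject to}&\mathcal A(X)=\mathcal A(X_0).\end{array}\tag{1}$$

Dvijotham and Fazel [2] analyzed (1) through the number Δ, the least value of $\|Z\|_*^2/\|Z\|_F^2$ on $\mathrm{Null}(\mathcal A)\setminus\{0\}$. They proved recovery below rank $\Delta/6$, which was improved to $\Delta/4$ in [3].

Their estimate of Δ for Gaussian operators rests on the expected nuclear norm of a matrix with independent Gaussian entries. When $m/n\to\gamma$, it cannot exceed $(\Theta_{\rm MP}(\gamma)+o(1))m$. Here $\Theta_{\rm MP}(\gamma)=(E\sqrt\zeta)^2$, where ζ has the Marchenko–Pastur law of ratio γ and mean one. In particular $\Theta_{\rm MP}(1)=64/(9\pi^2)\approx0.7205$. They proposed non-Gaussian and structured operators for further study. We ask how much such operators can gain.

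The answer depends on the field. The paper [2] works over $\mathbf R$, where the Hurwitz–Radon spaces give square nullspaces of growing dimension with the largest conceivable value $\Delta=n$. **Here matrices are complex and $\mathcal A$ is complex-linear.** Dimension counting then shows that a $d$-dimensional space of square matrices contains a nonzero matrix of rank at most $n-\lfloor\sqrt{d-1}\rfloor$. This still permits $\Delta=(1-o(1))n$ whenever $d=o(n^2)$. We show that $d=2$ already forces $\Delta\le8n/9$, and that the sharp coefficient tends to $\pi/4\approx0.7854$ as $d$ grows.

Maximizing Δ amounts to computing a Gelfand width of the nuclear norm ball. The known estimates [4, 5, 6] hold up to constant factors, so they do not distinguish these values. Work on entangled subspaces, such as [7], gives existence results by random choice. Haagerup and Musat [8] found the sharp *lower* Khintchine constant for the nuclear norm of a complex Gaussian series, whereas we need an upper bound in terms of the Frobenius norm. For independent, identically distributed entries, the expected nuclear norm is studied in [9, 10].

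The closest earlier results are commutative. For diagonal matrices our constant is given by the 1-summing norm of Euclidean space [11], and its entropy analogue is the subentropy bound of [12]. We are not aware of an earlier extension of either to arbitrary matrix spaces, or of a rectangular counterpart.

Section 2 proves the Gaussian inequality and the bound on Δ. It uses Gaussian integration by parts in the spirit of Stein's method for the exponential law [13]. The additional step is to integrate by parts at a maximizing covariance, which controls unequal row and column variances. Section 3 constructs matching nullspaces. Their building blocks are the maps that occur in optimal quantum cloning [14, 15], and they are combined by the random section argument of [16].

We write $\langle X,Y\rangle=\operatorname{tr}(X^*Y)$, and $|x|$ for the Euclidean norm. A standard complex Gaussian has density $\pi^{-1}e^{-|z|^2}$. For a standard Gaussian vector $g\in\mathbf C^d$, put

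$$\kappa_d=\frac{E|g|}{\sqrt d}=\frac{\Gamma(d+\frac12)}{\sqrt d\,\Gamma(d)}.$$

Then $\sqrt\pi/2=\kappa_1\le\kappa_d\le1$ and $\kappa_d=1-O(1/d)$.

For $0<\gamma<1$, let $\xi_\gamma$ take the value $(1-\gamma)j$ with probability $(1-\gamma)\gamma^{j-1}$, $j\ge1$. Let $\xi_1$ be a standard exponential variable. Each of these has mean one. Define

$$\Theta(\gamma)=\big(E\sqrt{\xi_\gamma}\big)^2=\begin{cases}(1-\gamma)^3\Big(\sum_{j\ge1}\gamma^{j-1}\sqrt j\Big)^2,&\gamma<1,\\[4pt] \pi/4,&\gamma=1.\end{cases}$$

Summing a geometric series gives, for $a\ge0$ and $h=(1-\gamma)a$,

$$1-Ee^{-a\xi_\gamma}=\frac{1-e^{-h}}{1-\gamma e^{-h}}.\tag{2}$$

At $\gamma=1$ the right side is read as its limit $a/(1+a)$. Thus the law of $\xi_\gamma$ is continuous in $\gamma\in(0,1]$. Since the means are bounded, so is $Ef(\xi_\gamma)$ for every continuous $f$ with $f(x)=o(x)$ at infinity. In particular Θ is continuous.

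**Definition** For a nonzero complex subspace $V\subset\mathbf C^{m\times n}$, let
$$\Delta(V)=\min_{0\ne Z\in V}\frac{\|Z\|_*^2}{\|Z\|_F^2}.$$
Let $\Delta_{\rm opt}(m,n,d)$ be its supremum over subspaces of complex dimension $d$. Equivalently, it is the supremum over nullspaces of $p=mn-d$ linearly independent measurements.

## 2. UPPER BOUNDS FOR ARBITRARY COMPLEX NULLSPACES

In this section $m\le n$ and $\gamma=m/n$. A *Gaussian series* is a random matrix $Z=\sum_{i=1}^d g_iA_i$, where the $A_i\in\mathbf C^{m\times n}$ are fixed and the $g_i$ are independent standard complex Gaussians. We use the functions

$$\varphi(x)=\int_0^x\frac{1-e^{-t}}t\,dt,\qquad \theta(h)=\int_0^1(1-t)e^{th}\,dt=\frac{e^h-1-h}{h^2}.$$

The function φ is entire. On $[0,\infty)$ it is nonnegative and concave, with logarithmic growth. The function θ is positive, and $\theta(0)=1/2$. We also put

$$N(Z)=\varphi'(ZZ^*)Z=\int_0^1e^{-tZZ^*}Z\,dt,\qquad 
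\mathcal K_Z(Y)=\int_0^1e^{-tZZ^*}\,Y\,e^{-(1-t)Z^*Z}\,dt.$$

Note that

$$N(Z)Z^*=I-e^{-ZZ^*},\qquad Z^*N(Z)=I-e^{-Z^*Z}.\tag{3}$$

**Lemma 2.1**

(a) *Every Gaussian series satisfies $E[\bar g_iN(Z)]=E\,\mathcal K_Z(A_i)$.*

(b) *For all $Y,Z\in\mathbf C^{m\times n}$ and $h\in\mathbf R$,*
$$\langle Y,\mathcal K_Z(Y)\rangle\le\theta(h)\operatorname{tr}(YY^*e^{-ZZ^*})+\theta(-h)\operatorname{tr}(Y^*Ye^{-Z^*Z}).$$
*Equality holds if $ZZ^*Y-YZ^*Z=hY$.*

**Proof** (a) Expanding the exponentials and evaluating beta integrals gives

$$N(Z)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}(ZZ^*)^{k-1}Z,\qquad 
\mathcal K_Z=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}\mathcal K_Z^{(k)},\tag{4}$$

where $\mathcal K_Z^{(k)}(Y)=\sum_{j=0}^{k-1}(ZZ^*)^jY(Z^*Z)^{k-1-j}$.

The Wirtinger derivative $\partial/\partial g_i$ sends $Z$ to $A_i$ and $Z^*$ to zero. This is where the complex field is used. It follows that

$$\frac{\partial}{\partial g_i}\big[(ZZ^*)^{k-1}Z\big]=\mathcal K^{(k)}_Z(A_i),\tag{5}$$

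and so $\partial N(Z)/\partial g_i=\mathcal K_Z(A_i)$. The integral formula for $N$ shows that $N$ and its first derivatives grow at most polynomially. We may therefore apply the identity $E[\bar g_iF]=E[\partial F/\partial g_i]$.

(b) For $x,y\ge0$ and $0\le t\le1$, convexity of the exponential gives

$$e^{-tx-(1-t)y}\le t\,e^{-x+(1-t)h}+(1-t)\,e^{-y-th},$$

with equality if $x-y=h$. Integrating over $t$,

$$\int_0^1e^{-tx-(1-t)y}\,dt\le\theta(h)e^{-x}+\theta(-h)e^{-y}.$$

Write $Y$ in orthonormal eigenbases of $ZZ^*$ and $Z^*Z$, with eigenvalues $x_i$ and $y_j$. Apply the last inequality to $(x_i,y_j)$, multiply by $|Y_{ij}|^2$, and sum. The stated equality condition says that $x_i-y_j=h$ whenever $Y_{ij}\ne0$. ∎

The next theorem compares the squared singular values of any Gaussian series with $\xi_\gamma$. Nothing is assumed about the coefficients.

**Theorem 2.2** *Let $Z$ be an $m\times n$ Gaussian series, and let $S=E\|Z\|_F^2$. Then*

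(a) $E\operatorname{tr}\varphi(ZZ^*)\le m\,E\varphi(S\xi_\gamma/m)$.

(b) *For $0<q<1$, we have $E\operatorname{tr}(ZZ^*)^q\le m^{1-q}S^q\,E\xi_\gamma^q$. In particular,*
$$\big(E\|Z\|_*\big)^2\le\Theta(\gamma)\,m\,E\|Z\|_F^2.\tag{6}$$

*When $m=n$, equality holds for $Z=g_1I$.*

**Proof** (a) Fix $m,n,d$. Regard $F(A)=E\operatorname{tr}\varphi(ZZ^*)$ and $S=\sum_i\|A_i\|_F^2$ as functions of $A=(A_1,\dots,A_d)$. Put $W(S)=mE\varphi(S\xi_\gamma/m)$, so that

$$SW'(S)=m\big(1-Ee^{-S\xi_\gamma/m}\big).\tag{7}$$

Suppose that (a) fails. For some $\varepsilon>0$, the function

$$F(A)-W(S)-\varepsilon S$$

then takes a positive value. By concavity $F(A)\le m\varphi(S/m)=o(S)$, so this function tends to $-\infty$ as $S\to\infty$. It vanishes at $A=0$. Hence it attains its maximum at some $A\ne0$, which we now fix.

The derivative of $\operatorname{tr}\varphi(ZZ^*)$ in a direction $Y$ is $2\operatorname{Re}\langle Y,N(Z)\rangle$. Since $\|N(Z)\|_F\le\|Z\|_F$, we may differentiate under the expectation. Stationarity gives

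$$E[\bar g_iN(Z)]=cA_i\quad(1\le i\le d),\qquad c=W'(S)+\varepsilon>0.\tag{8}$$

Let $R_1=\sum_iA_iA_i^*$ and $R_2=\sum_iA_i^*A_i$. Both have trace $S$. Multiply (8) by $A_i^*$ on the right or on the left, sum over $i$, and use (3). This yields

$$Ee^{-ZZ^*}=I-cR_1,\qquad Ee^{-Z^*Z}=I-cR_2.\tag{9}$$

By (8), Lemma 2.1 and (9), for every real $h$,

$$\begin{aligned}
cS&=E\sum_i\langle A_i,\mathcal K_Z(A_i)\rangle\\
&\le\theta(h)\operatorname{tr}(R_1-cR_1^2)+\theta(-h)\operatorname{tr}(R_2-cR_2^2)\\
&\le S\Big[\theta(h)\Big(1-\frac{cS}m\Big)+\theta(-h)\Big(1-\frac{cS}n\Big)\Big].
\end{aligned}$$

The last line uses $\operatorname{tr}R_1^2\ge S^2/m$ and $\operatorname{tr}R_2^2\ge S^2/n$. With $a=S/m$, rearrangement gives

$$\frac{cS}m\le\frac{a\,[\theta(h)+\theta(-h)]}{1+a\theta(h)+a\gamma\theta(-h)}.\tag{10}$$

Choose $h=(1-\gamma)a$. If $\gamma=1$, the right side is $a/(1+a)$. If $\gamma<1$, its numerator and denominator are, respectively,

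$$\frac{(e^h-1)(1-e^{-h})}{(1-\gamma)h}\qquad\text{and}\qquad\frac{(e^h-1)(1-\gamma e^{-h})}{(1-\gamma)h}.$$

In both cases (2) identifies the right side of (10) as $1-Ee^{-a\xi_\gamma}$. By (7), we get $c\le W'(S)$, contradicting (8). ∎

(b) A change of variable shows that

$$\int_0^\infty\varphi(ux)\,u^{-1-q}\,du=C_qx^q\qquad(x\ge0),\tag{11}$$

where $0<C_q<\infty$. Apply (a) to $\sqrt u\,Z$ and integrate against $u^{-1-q}du$. The case $q=1/2$ is (6). ∎

We now apply the inequality to a Gaussian element of the nullspace. The second part below concerns the entanglement entropy $H(Z)=-\sum_i\sigma_i(Z)^2\log\sigma_i(Z)^2$, defined for $\|Z\|_F=1$.

**Theorem 2.3** *Let $V\subset\mathbf C^{m\times n}$ be a complex subspace of dimension $d\ge1$. Then*

(a) $\Delta(V)\le\Theta(\gamma)\,m/\kappa_d^2$.

(b) *If $m=n$, some $Z\in V$ with $\|Z\|_F=1$ satisfies*
$$H(Z)\le\log n-Q_d,\qquad Q_d=\log d-\sum_{j=2}^d\frac1j.$$

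**Proof** (a) Let $A_1,\dots,A_d$ be an orthonormal basis of $V$, and let $Z=\sum_ig_iA_i$. Then $\|Z\|_F=|g|$, so
$$E\|Z\|_*\ge\sqrt{\Delta(V)}\,\kappa_d\sqrt d.$$
Compare this with (6), where $E\|Z\|_F^2=d$. ∎

(b) The matrix $U=Z/|g|$ is independent of $|g|$, and $E|g|^{2q}=\Gamma(d+q)/\Gamma(d)$. Theorem 2.2(b) therefore gives

$$E\operatorname{tr}(UU^*)^q\le n^{1-q}d^q\,\frac{\Gamma(1+q)\Gamma(d)}{\Gamma(d+q)}.$$

Both sides equal one at $q=1$. Subtract one, divide by $1-q$, and let $q\uparrow1$. The result is $EH(U)\le\log n-Q_d$. ∎

## 3. NULLSPACES THAT REACH THE BOUND

Lemma 2.1(b) suggests looking for spaces in which $ZZ^*Y-YZ^*Z$ is a multiple of $Y$ for most directions $Y$. Multiplication of polynomials by linear forms has this property.

Fix $k\ge2$ and $\ell\ge0$. Let $\mathcal P_\ell$ be the space of homogeneous polynomials of degree ℓ in $z_1,\dots,z_k$, with the $L^2$ inner product of the standard complex Gaussian measure. The monomials $z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis. For $x\in\mathbf C^k$, multiplication by $\sum_ix_iz_i$ maps $\mathcal P_\ell$ to $\mathcal P_{\ell+1}$. Let $M(x)$ be the transpose of its matrix. Thus

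$$M(x)_{\alpha,\alpha+e_i}=x_i\sqrt{\alpha_i+1},$$

and all other entries vanish. The matrix has size $m_0\times n_0$, where

$$m_0=\binom{\ell+k-1}{k-1},\qquad n_0=\binom{\ell+k}{k-1},\qquad\frac{m_0}{n_0}=\frac{\ell+1}{\ell+k}.$$

Write $V_{\ell,k}=\{M(x):x\in\mathbf C^k\}$. Let $J=\alpha_1+1$, where α is a uniformly random multi-index of degree ℓ. By symmetry, $EJ=1+\ell/k$. Put

$$\delta_{\ell,k}=\frac{(E\sqrt J)^2}{1+\ell/k}.$$

**Lemma 3.1**

(a) *For every $x$, we have $\|M(x)\|_*=m_0|x|\,E\sqrt J$ and $\|M(x)\|_F^2=m_0|x|^2EJ$. Hence $\Delta(V_{\ell,k})=\delta_{\ell,k}m_0$.*

(b) *If $|x|=1$ and $y\perp x$, then $Z=M(x)$ and $Y=M(y)$ satisfy $ZZ^*Y-YZ^*Z=Y$.*

(c) *If $k,\ell\to\infty$ and $\ell/(\ell+k)\to\gamma\in(0,1)$, then $\liminf\delta_{\ell,k}\ge\Theta(\gamma)$.*

**Proof** A unitary change of variables acts unitarily on each $\mathcal P_\ell$. Hence for every unitary $U$ on $\mathbf C^k$ there are unitary matrices $P,Q$ with $M(Ux)=PM(x)Q$ for all $x$. It suffices to prove (a) and (b) for $x=e_1$.

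For $Z=M(e_1)$, the matrix $ZZ^*$ is diagonal with entries $\alpha_1+1$, which proves (a). The matrix $Z^*Z$ is diagonal with entries $\beta_1$, where β ranges over multi-indices of degree $\ell+1$. If $y_1=0$, a nonzero entry $M(y)_{\alpha,\beta}$ has $\beta_1=\alpha_1$. This proves (b).

For (c), counting multi-indices gives, for each fixed $j$,

$$P(J>j)=\prod_{t=0}^{j-1}\frac{\ell-t}{\ell+k-1-t}\longrightarrow\gamma^j.$$

Also $EJ\to1/(1-\gamma)$. Thus $J/EJ$ converges in law to $\xi_\gamma$, and Fatou's lemma applies. ∎

These spaces have small dimension compared with the size of their matrices. We enlarge them using the following standard form of the argument in [16].

**Lemma 3.2** *Let $b,k,d\ge1$ and $0<\eta\le1/10$ satisfy $2(3/\eta)^{2d}e^{-\eta^2bk}<1$. Then $(\mathbf C^k)^b$ has a complex subspace of dimension $d$ on which*
$$\sum_{i=1}^b|x_i|\ge(\kappa_k-4\eta)\sqrt b\,|x|.$$

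**Proof** The function $f(x)=\sum_i|x_i|$ is $\sqrt b$-Lipschitz. An $L$-Lipschitz function of a standard complex Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/L^2}$ [17].

Let $G$ be a $bk\times d$ standard complex Gaussian matrix. For a fixed unit vector $y$, each of the inequalities

$$f(Gy)\ge(\kappa_k-\eta)b\sqrt k,\qquad|Gy|\le(1+\eta)\sqrt{bk}$$

fails with probability at most $e^{-\eta^2bk}$. The unit sphere has an η-net of size at most $(3/\eta)^{2d}$. Choose $G$ satisfying both inequalities throughout this net.

The operator norm of $G$ is then at most $K=\frac{1+\eta}{1-\eta}\sqrt{bk}$. For every unit vector $y$, approximation by a net point gives

$$f(Gy)\ge(\kappa_k-\eta)b\sqrt k-\eta\sqrt b\,K\ge(\kappa_k-4\eta)\sqrt b\,K>0.$$

So $G$ is injective. Since $|Gy|\le K$, its range has the required property. ∎

### 3.1. Optimality results

**Theorem 3.3** *Let $n\to\infty$, with $m\le n$ and $m/n\to\gamma\in(0,1]$.*

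(a) *For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and all $1\le d\le cn$,*
$$\Delta_{\rm opt}(m,n,d)\ge(\Theta(\gamma)-\varepsilon)m.$$
*Consequently, if $d\to\infty$ and $d=o(n)$, then $\Delta_{\rm opt}(m,n,d)/m\to\Theta(\gamma)$.*

(b) *For each fixed $d$, we have $\Delta_{\rm opt}(n,n,d)/n\to\pi/(4\kappa_d^2)$. Moreover, $Q_d$ in Theorem 2.3(b) cannot be replaced by a larger constant independent of $n$.*

(c) *We have $\Theta_{\rm MP}(\gamma)<\Theta(\gamma)$. If $\mathcal A$ has independent standard complex Gaussian entries and $p<mn$, then $\Delta(\mathrm{Null}(\mathcal A))\le(\Theta_{\rm MP}(\gamma)+o(1))m$ with probability tending to one.*

**Proof** (a) Fix $0<\eta\le1/10$. If $\gamma<1$, Lemma 3.1(c) provides $k,\ell$ such that $\delta=\delta_{\ell,k}$ satisfies

$$|m_0/n_0-\gamma|\le\eta,\qquad\kappa_k^2\,\delta\ge\Theta(\gamma)-\eta.$$

If $\gamma=1$, the same inequalities hold for the scalar block $M(x)=x$, with $k=m_0=n_0=\delta=1$.

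Let $b=\min(\lfloor m/m_0\rfloor,\lfloor n/n_0\rfloor)$. Then $b$ grows linearly with $n$, and $\lim bm_0/m\ge1-\eta/\gamma$. For a suitable $c>0$, Lemma 3.2 applies to all $d\le cn$ once $n$ is large. Let $V$ consist of the matrices

$$Z=\operatorname{diag}\big(M(x_1),\dots,M(x_b)\big),$$

padded with zeros to size $m\times n$, where $x$ ranges over the subspace from that lemma. Both $\|\cdot\|_*$ and $\|\cdot\|_F^2$ add over blocks. By Lemma 3.1(a) and $\delta\le1$, every nonzero $Z\in V$ satisfies

$$\frac{\|Z\|_*^2}{\|Z\|_F^2}=\delta m_0\frac{(\sum_i|x_i|)^2}{|x|^2}\ge bm_0\,\delta(\kappa_k-4\eta)^2\ge bm_0\big(\Theta(\gamma)-9\eta\big).$$

Taking η small proves the lower bound. The limit follows from Theorem 2.3(a) and the continuity of Θ. ∎

(b) Let $w_1,w_2,\dots$ be independent uniform unit vectors in $\mathbf C^d$, and put
$$Z(y)=\operatorname{diag}(w_1^*y,\dots,w_n^*y).$$
For $|y|=1$, the variables $t_i=d|w_i^*y|^2$ have the law of $t=d|g_1|^2/|g|^2$. Since $t$ is independent of $|g|$,

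$$Et^q=d^q\frac{\Gamma(1+q)\Gamma(d)}{\Gamma(d+q)}.$$

In particular, $Et=1$, $E\sqrt t=\kappa_1/\kappa_d$ and $E[t\log t]=Q_d$.

The averages of $t_i$, $\sqrt{t_i}$ and $t_i\log t_i$ converge almost surely to these values. They are equicontinuous in $y$, so the convergence is uniform on the unit sphere. Uniformly in $y$, therefore,

$$\frac{\|Z(y)\|_*^2}{n\|Z(y)\|_F^2}\to\frac{\pi}{4\kappa_d^2},\qquad \log n-H\Big(\frac{Z(y)}{\|Z(y)\|_F}\Big)\to Q_d.$$

These limits match Theorem 2.3. ∎

(c) Apply Theorem 2.2(a) to a matrix with independent entries of variance $u/n$. The Marchenko–Pastur theorem and Fatou's lemma give
$$E\varphi(u\zeta)\le E\varphi(u\xi_\gamma)\qquad(u>0).$$
If equality held for all $u$, differentiation would show that ζ and $\xi_\gamma$ have the same Laplace transform. This is impossible, because ζ is bounded and $\xi_\gamma$ is not. By continuity the inequality is strict on an interval. Now (11) gives $E\sqrt\zeta<E\sqrt{\xi_\gamma}$.

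By unitary invariance, a uniform unit vector in the nullspace of a Gaussian operator is uniform on the unit sphere of $\mathbf C^{m\times n}$. Its squared nuclear norm, divided by $m$, tends in probability to $\Theta_{\rm MP}(\gamma)$. ∎

Part (a) also shows that the constant in (6) is asymptotically sharp at every positive aspect ratio, since a smaller one would improve Theorem 2.3(a).

Under one extra assumption, the spaces $V_{\ell,d}$ are exactly optimal at finite size. Call a subspace *balanced* if $\sum_iA_iA_i^*$ and $\sum_iA_i^*A_i$ are multiples of the identity for an orthonormal basis $(A_i)$. This does not depend on the basis. The space $V_{\ell,d}$ is balanced: the matrices $M(e_i)$ are orthogonal with equal norms, and their two sums are $(\ell+d)I$ and $(\ell+1)I$.

**Theorem 3.4** *Let $d\ge2$ and $\ell\ge0$ be integers, and suppose that $m/n=(\ell+1)/(\ell+d)$. Every balanced complex subspace $V\subset\mathbf C^{m\times n}$ of dimension $d$ satisfies $\Delta(V)\le\delta_{\ell,d}\,m$. Equality holds for $V_{\ell,d}$.*

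**Proof** Rescale an orthonormal basis so that $\sum_iA_iA_i^*=(\ell+d)I$. Taking traces gives $\sum_iA_i^*A_i=(\ell+1)I$.

Write $A(x)=\sum_ix_iA_i$. Let $x,y_2,\dots,y_d$ be a uniformly random orthonormal basis of $\mathbf C^d$, and put $Z=A(x)$ and $Y_i=A(y_i)$. Then

$$\sum_{i\ge2}Y_iY_i^*=(\ell+d)I-ZZ^*,\qquad\sum_{i\ge2}Y_i^*Y_i=(\ell+1)I-Z^*Z.\tag{12}$$

For the Gaussian series $G=A(g)$, integration by parts and (5) give
$$E\operatorname{tr}(GG^*)^k=E\sum_i\langle A_i,\mathcal K_G^{(k)}(A_i)\rangle.$$
Pass to polar coordinates, using $E|g|^{2k}=(d+k-1)E|g|^{2k-2}$. The sum on the right is unchanged by a unitary change of the basis $(A_i)$, so

$$(d+k-1)E\operatorname{tr}(ZZ^*)^k=E\langle Z,\mathcal K_Z^{(k)}(Z)\rangle+E\sum_{i\ge2}\langle Y_i,\mathcal K_Z^{(k)}(Y_i)\rangle.$$

The first term on the right is $kE\operatorname{tr}(ZZ^*)^k$. Cancel it, multiply by $(-1)^{k-1}u^k/k!$, and sum using (4). With $w(u)=m^{-1}E\operatorname{tr}(I-e^{-uZZ^*})$, we obtain

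$$(d-1)\,m\,w(u)=u\,E\sum_{i\ge2}\langle Y_i,\mathcal K_{\sqrt uZ}(Y_i)\rangle.$$

Apply Lemma 2.1(b) with $h=u$, and then (12). This gives

$$\frac{d-1}{u}\,w\le\theta(u)\big[(\ell+d)(1-w)-w'\big]+\theta(-u)\big[\ell+d-(\ell+1)w-w'\big].\tag{13}$$

By Lemma 3.1(b), equality holds in (13) for $V_{\ell,d}$, whose function is $w_0(u)=1-Ee^{-uJ}$. Subtracting, we find $(w-w_0)'\le-C(u)(w-w_0)$ for $u>0$, where $C(u)>0$.

Thus $w-w_0$ decreases wherever it is positive. It vanishes at zero, so $w\le w_0$. Integration against $u^{-3/2}du$ now gives $E\|Z\|_*\le mE\sqrt J$. Since $\|Z\|_F^2=m(1+\ell/d)$ for every unit $x$, the bound follows. Lemma 3.1(a) gives the equality case. ∎

### 3.2. Consequences for recovery

Problem (1) recovers every matrix of rank at most $r$ if and only if
$$\sum_{i\le r}\sigma_i(Z)<\tfrac12\|Z\|_*\quad\text{for all nonzero }Z\in\mathrm{Null}(\mathcal A).$$
This is [18, Lemma 6], whose proof applies unchanged over $\mathbf C$.

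Suppose that $1\le r\le m/2$ and that this condition fails for some $Z$ with $\|Z\|_*=1$. Its first $r$ singular values then sum to some $s\ge1/2$, so

$$\|Z\|_F^2\ge\frac{s^2}r+\frac{(1-s)^2}{m-r}\ge\frac m{4r(m-r)}.$$

Recovery is therefore guaranteed by

$$\Delta>4r(1-r/m).\tag{14}$$

This is the finite-size form of the condition in [3]. No weaker threshold works for all nullspaces. Indeed, consider the line spanned by a matrix with $r$ singular values equal to $1/r$ and the others equal to $1/(m-r)$. It gives equality in (14), and recovery fails.

For square complex matrices, Theorem 2.3 shows that (14) cannot certify rank $n/3$ once $p\le n^2-2$. As the nullspace dimension grows, the largest rank fraction that (14) certifies is asymptotically at most

$$\tfrac12\Big(1-\sqrt{1-\pi/4}\Big)=0.2683\ldots.$$

Theorem 3.3(a) reaches this limit when $d=o(n)$. For Gaussian operators the corresponding fraction is asymptotically at most $0.2356\ldots$. These numbers limit what the spherical section property can certify. The heuristic itself may succeed at higher rank.

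Theorem 2.3 also limits every reconstruction method. If $Z$ is a null vector of unit nuclear norm attaining Δ, then $Z$ and $-Z$ have the same measurements. Any estimate has Frobenius error at least $\kappa_d/\sqrt{\Theta(m/n)\,m}$ on one of them.

## 4. CONCLUSIONS AND FUTURE WORK

For complex-linear operators with nullspaces of growing dimension and a limiting aspect ratio $\gamma>0$, the largest possible limit of $\Delta/m$ is $\Theta(\gamma)$. It is strictly larger than the Marchenko–Pastur value that governs Gaussian operators. The extremal law of the squared singular values is exponential for square matrices and geometric for rectangular ones.

Our upper bound holds for every $d$, but we have approached it only when $d/n$ is small. It does not hold for real nullspaces. Two natural next questions are whether Theorem 3.4 remains true without balance, and what rank (1) can actually recover from a complex operator with a small nullspace.
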